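# THE EXACT COST OF STABILIZING THE ELLIPSOID METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ellipsoid method with central cuts, started from a ball of radius $R$ in $\mathbf R^n$, is called $b$-stable if none of its ellipsoids has a semiaxis longer than $bR$. It may intersect its ellipsoid with the initial ball at any step. We study the best rate of decrease of the volumes that such a method can guarantee for arbitrary cuts. This rate is found in closed form for $1<b^2\le n-3$. It is strictly worse than the classical rate for $b^2\le n-1$ and equal to it for $b^2\ge n$. For all $b>1$ and $n\ge3$, stabilization multiplies the number of steps by $b^2/(b^2-1)$, up to a factor $1+O(1/n)$. An explicit algorithm achieves this with $O(n^2)$ operations per step on average. The lower bound concerns the size of the ellipsoids and allows unlimited memory and computation. Up to the factor $1+O(1/n)$, it persists when the cuts must leave a feasible point.

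## 1. Introduction

The ellipsoid method (see [1], [5], [8]) encloses the solutions of a convex problem that lie in a ball of radius $R$ in a sequence of ellipsoids. Each step multiplies the volume by

$$h_n=\frac{n^n}{n+1}(n^2-1)^{-\frac{n-1}{2}}=e^{-\frac1{2n}+O(n^{-3})},$$

and for a single step this factor is the best possible [10]. The ellipsoids need not remain bounded, since a direction in which no cut is made is stretched geometrically.

Sonnevend [9] traced the numerical instability of the method to this growth. His analysis of rounding errors rests on *Condition B*, which requires all semiaxes to be at most $bR$. By intersecting the current ellipsoid with the initial ball from time to time, he enforced the condition with $b=500$ for $n\ge6$, at the price of $3.105$ times as many steps. He expected that $b=20$ could be reached with the same order of complexity. Lee and Valiant [4, Appendix C] later kept the semiaxes below $3nR$ in a variant of the method. It follows readily from John's theorem [2] that $b=\sqrt n$ costs no additional steps. We know of no earlier lower bound depending on $b$.

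This paper determines the price of Condition B. Put

$$r=\sqrt{1-b^{-2}},\qquad (n-1)s^2+(n-2)s=r^2,\quad s>0 .$$

For $1<b^2\le n-3$, the best factor per step that can be guaranteed for arbitrary central cuts is exactly

$$\kappa_n(b)=\frac1{1+s}\Big(1-\frac{s^2}{r^2}\Big)^{-\frac{n-2}{2}}. \tag{1.1}$$

For all $n\ge3$ and $b>1$, the best factor lies between $e^{-r^2/(2(n-2))}$ and $e^{-r^2/(2(n+1))}$. Thus every $b>1$ is attainable, and the slowdown is essentially $b^2/(b^2-1)$. The slowdown $3.105$ of [9] already allows $b=1.22$, while for large $n$ no method can combine it with $b=1.21$. For $b=20$ the slowdown is $400/399$. For $b=1$ no geometric rate can be guaranteed.

The lower bound is the main part of the paper. It applies to methods that remember all previous cuts, plan ahead, or enlarge their ellipsoids temporarily. It bounds the volume and the shortest semiaxis, the two quantities on which the error estimation of [9] is based. The exact constant (1.1) is proved for arbitrary cuts. If the cuts must leave a feasible point, the exponent changes by a factor $1+O(1/n)$. For the subgradients of a fixed convex function we prove a corresponding statement only for methods that commute with orthogonal transformations.

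In Section 2 we describe an explicit algorithm, estimate its error and state the main theorem. Section 3 analyses the optimal step, and Section 4 contains the lower bound. Fixed convex functions are treated in Section 5. Arithmetic is exact throughout and, as in the stabilized method of [9], deep cuts are not used.

## 2. A stabilized algorithm, its error estimation and the best possible rate

We scale so that $R=1$ and denote the unit ball by $G$. For a positive definite matrix $A$ let

$$E(x,A)=\{z\mid\langle A^{-1}(z-x),z-x\rangle\le1\}.$$

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and inequalities between symmetric matrices are those of quadratic forms.

A *method* starts from $E_0=G$. At step $k$ it holds $E_k=E(x_k,A_k)$ and receives a vector $g_k\ne0$. It then chooses, as an arbitrary function of $g_0,\dots,g_k$, an ellipsoid

$$E_{k+1}\supseteq E_k\cap H_k\cap G,\qquad H_k=\{z\mid\langle g_k,z-x_k\rangle\le0\}. \tag{2.1}$$

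The method is *$b$-stable* if it always satisfies

**Condition B.** $\|A_k\|\le b^2$ for all $k$.

The stabilized method of [9] belongs to this class if each stabilization step is merged with the preceding cut.

Our algorithm combines two known operations. The first is the ellipsoid step with a free dilation parameter (see [1], [6]); the usual step has $s=1/n$.

**Lemma 1.** *Let $0\le s<1$, $g\ne0$, $a=Ag/\sqrt{\langle Ag,g\rangle}$ and*

$$x^+=x-\frac{s}{1+s}\,a,\qquad A^+=\frac1{1-s^2}\Big(A-\frac{2s}{1+s}\,aa^\top\Big). \tag{2.2}$$

*Then $E(x^+,A^+)$ contains $E(x,A)\cap\{z\mid\langle g,z-x\rangle\le0\}$. Moreover $A^+\le A/(1-s^2)$, and the volume is divided by $(1+s)(1-s^2)^{(n-1)/2}$.*

**Proof.** Take affine coordinates $w=(\tau,w')$ in which the half-ellipsoid is $\{|w|\le1,\ \tau\ge0\}$. The new ellipsoid is then $((1+s)\tau-s)^2+(1-s^2)|w'|^2\le1$. The inclusion follows from the identity

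$$((1+s)\tau-s)^2+(1-s^2)(1-\tau^2)=1-2s(1+s)\tau(1-\tau). \tag{2.3}$$

The other assertions are immediate. □

The second operation is the convex combination of two quadratic inequalities, due to Schweppe [7] and Kahan [3].

**Lemma 2.** *Let $0\le\lambda<1$ and*

$$V=((1-\lambda)I+\lambda A)^{-1},\qquad \hat x=(1-\lambda)Vx,\qquad \hat A=VA. \tag{2.4}$$

*Then $\hat A^{-1}=(1-\lambda)A^{-1}+\lambda I$ and $E(\hat x,\hat A)\supseteq E(x,A)\cap G$.*

**Proof.** The function $(1-\lambda)\langle A^{-1}(z-x),z-x\rangle+\lambda|z|^2$ is at most $1$ on the intersection. It equals $\langle\hat A^{-1}(z-\hat x),z-\hat x\rangle$ plus its minimum value, which is nonnegative. □

**Remark.** For $\lambda=1/2$ the eigenvalues of $\hat A$ are at most $2\min\{1,\lambda_i(A)\}$. So the factor $18$ in [9, (3.7)] can be replaced by $2$ after a change of centre, as was guessed there.

The algorithm takes cautious cuts and a very weak combination with the ball, in the following proportion.

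**Theorem 1.** *Let $n\ge2$, $b>1$, and put*

$$s=\frac{r^2}{n},\qquad \lambda=\frac{r^2(1-r^2)}{n-r^4}.$$

*Obtain $E_{k+1}$ from $E_k$ by (2.2), followed by (2.4) whenever $n$ divides $k+1$. This method is $b$-stable, uses $O(n^2)$ operations per step on average, and satisfies*

$$\operatorname{vol}E_N\le e^{-\frac{r^2N}{2(n+1)}}\operatorname{vol}G\qquad(N\ge0). \tag{2.5}$$

*Suppose that $f:\mathbf R^n\to\mathbf R$ is convex, attains its minimum $f^*$ in $G$ and has Lipschitz constant $L$ over $G$. If $0\ne g_k\in\partial f(x_k)$ for $k<N$, where $N\ge1$, then*

$$\min_{k<N}f(x_k)-f^*\le2L\,e^{-\frac{r^2N}{2n(n+1)}}.$$

**Proof.** The lemmas give (2.1). We claim that

$$A_k^{-1}\ge b^{-2}(1-r^4/n)^{-1}I\qquad\text{whenever } n \text{ divides } k .$$

This holds for $k=0$ because $1-r^4/n\ge b^{-2}$. If it holds for some such $k$, then $A^{-1}\ge b^{-2}I$ during the next $n$ applications of (2.2), since $(1-s^2)^n\ge1-r^4/n$. The operation (2.4) raises this bound to $b^{-2}+\lambda r^2=b^{-2}(1-r^4/n)^{-1}$. This proves the claim and Condition B. The operation (2.4) costs $O(n^3)$ and occurs once in $n$ steps.

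Each application of (2.2) lowers the logarithm of the volume by

$$\sum_{i\ge1}\Big(\frac{s^{2i-1}}{2i-1}-\frac{ns^{2i}}{2i}\Big)\ge s-\frac{ns^2}2=\frac{r^2(2-r^2)}{2n},$$

all terms being nonnegative because $ns\le1$. Each application of (2.4) raises it by at most

$$-\frac n2\ln(1-\lambda)\le\frac{n\,r^2(1-r^2)}{2(n-r^2)}.$$

There are at most $N/n$ of these in $N$ steps. The average decrease is therefore at least

$$\frac{r^2}{2n}\Big(1-\frac{r^2(1-r^2)}{n-r^2}\Big)\ge\frac{r^2}{2n}\Big(1-\frac1{4(n-1)}\Big)\ge\frac{r^2}{2(n+1)}.$$

The last assertion follows by the standard argument. Let $x^*\in G$ be a minimum point and let $(\operatorname{vol}E_N/\operatorname{vol}G)^{1/n}<\alpha\le1$. Some point $z$ of $x^*+\alpha(G-x^*)\subseteq G$ lies outside $E_N$, hence outside some $H_k$ with $k<N$. Then $f(x_k)<f(z)\le f^*+2\alpha L$. □

The only matrix inverted by the algorithm, $(1-\lambda)I+\lambda A$, has condition number at most $n/(n-1)$. No spectral decomposition is needed.

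We say that a method *has rate $h$* if there is a constant $C$ such that $\operatorname{vol}E_N\le Ch^N$ for all $N$ and all sequences $g_0,g_1,\dots$. Let $h_n(b)$ be the infimum of the rates of $b$-stable methods. Define

$$K(\mu,\rho)=\max_{0\le\theta\le1}(1+\rho\theta)(1-\theta^2)^{\frac{\mu-1}2}.$$

Differentiation shows that $h_n=1/K(n,1)$ and that the number (1.1) is $\kappa_n(b)=1/K(n-1,r)$, with $s=r\theta$ at the maximum. From $\ln(1+x)<x$ for $x\ne0$, and from Bernoulli's inequality, we get

$$\ln K(\mu,\rho)<\frac{\rho^2}{2(\mu-1)}\qquad(\mu\ge2,\ \rho>0), \tag{2.6}$$

$$1-\frac{s^2}{r^2}<(1-s^2)^{1/r^2}\qquad(0<s\le r). \tag{2.7}$$

**Theorem 2.** *Let $n\ge3$ and $b>1$.*

*(a) $h_n(b)\ge\max\{h_n,\kappa_n(b)\}$.*

*(b) If $b^2\le n-3$, then $h_n(b)=\kappa_n(b)$. If $b^2\ge n$, then $h_n(b)=h_n$. In both cases the rate is attained by choosing at each step an ellipsoid of least volume subject to (2.1) and Condition B.*

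*(c) $h_n(b)>h_n$ if $b^2\le n-1$, and for all $b>1$*

$$\frac{1-b^{-2}}{2(n+1)}\le\ln\frac1{h_n(b)}\le\frac{1-b^{-2}}{2(n-2)}. \tag{2.8}$$

The upper bounds in (b) are proved in Section 3, and (a) is proved in Section 4. Part (c) follows from (a). Indeed, (2.5) and (2.6) give (2.8). If $b^2\le n-1$, then $(n-2)/r^2\ge n-1$, so (2.7) gives $K(n-1,r)<K(n,1)$. Finally, a $1$-stable method is $b$-stable for every $b>1$, so by (2.8) it has no rate below $1$.

## 3. The optimal step

Let $E=E(x,A)$ with $\|A\|\le b^2$, let $H$ be a halfspace with $x$ on its boundary, and put $S=E\cap H\cap G$. If $S$ has no interior, it can be covered by ellipsoids of arbitrarily small volume with semiaxes at most $b$. In that case any sufficiently small one serves as the next ellipsoid. Otherwise, by compactness, there is an ellipsoid $E'=E(x',A')\supseteq S$ of least volume subject to $\|A'\|\le b^2$. We estimate $\operatorname{vol}E'/\operatorname{vol}E$.

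We use John's multiplier rule [2]. Suppose that a $C^1$ function has a local minimum subject to a compact family of inequality constraints, which together with their gradients depend continuously on the point and the index. Then the gradients of the function and of finitely many active constraints, written in the form "$\le0$", have a vanishing nontrivial nonnegative combination.

**Lemma 3.** *There exist a finitely supported probability measure on $S$, with covariance matrix $\Sigma$, and a matrix $Z\ge0$ with $A'Z=b^2Z$, such that*

$$\nu\Sigma=A'+Z,\qquad r^2\nu\le n-j, \tag{3.1}$$

*where $\zeta=b^{-2}\operatorname{tr}Z$, $\nu=n+\zeta$ and $j=\operatorname{rank}Z$.*

**Proof.** The pair $(x',Q)$, with $Q=A'^{-1}$, minimizes $-\ln\det Q$ subject to

$$\langle Q(z-x'),z-x'\rangle\le1\quad(z\in S),\qquad \langle Qe,e\rangle\ge b^{-2}\quad(|e|=1).$$

The rule gives points $z_i\in S\cap\partial E'$, numbers $\nu_0,\nu_i\ge0$ and a matrix $Z\ge0$ with $A'Z=b^2Z$, the multipliers not all being zero, such that

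$$\sum\nu_i(z_i-x')=0,\qquad \sum\nu_i(z_i-x')(z_i-x')^\top=\nu_0A'+Z .$$

Put $\nu=\sum\nu_i$. Multiplying the second equation by $Q$ and taking traces gives $\nu=\nu_0n+\zeta$. Taking traces directly and using $|z_i|\le1$ gives

$$\nu_0\operatorname{tr}A'+b^2\zeta\le\nu .$$

If $\nu_0=0$, then $b>1$ forces $\zeta=\nu=0$, which is excluded. So we may take $\nu_0=1$ and give $z_i$ the mass $\nu_i/\nu$. Since $\operatorname{tr}A'\ge jb^2$, the last inequality yields $b^2(j+\nu-n)\le\nu$, that is, $r^2\nu\le n-j$. □

Introduce coordinates $w=(\tau,w')$ by $z=x+Ww$, where $WW^\top=A$, so that $E\cap H$ becomes $\{|w|\le1,\ \tau\ge0\}$. Let $M$, $\Sigma_0$, $Z_0$ be the images of $A'$, $\Sigma$, $Z$ under the map $Y\mapsto W^{-1}YW^{-\top}$. Then

$$\nu\Sigma_0=M+Z_0,\qquad \operatorname{tr}Z_0=\operatorname{tr}(A^{-1}Z)\ge\zeta,\qquad \det M=\Big(\frac{\operatorname{vol}E'}{\operatorname{vol}E}\Big)^2 .$$

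The next lemma says that the step is at least as good as an ordinary step in "dimension" $\nu$.

**Lemma 4.** *For $0\le s<1$ one has $\det M\le(1+s)^{-2}(1-s^2)^{1-\nu}$.*

**Proof.** Let $D=\operatorname{diag}((1+s)^2,1-s^2,\dots,1-s^2)$. By (2.3), the function $((1+s)\tau-s)^2+(1-s^2)|w'|^2$ is at most $1$ on $S$. Averaging it gives $\operatorname{tr}(D\Sigma_0)\le1$. Hence $\operatorname{tr}(DM)\le\nu-(1-s^2)\zeta=n+s^2\zeta$, and

$$\ln\det(DM)\le\operatorname{tr}(DM)-n\le-\zeta\ln(1-s^2).\qquad\square$$

One case needs a finer argument, because the long axis of $E'$ may be oblique to the cut and $E$ may be displaced from the centre of $G$.

**Lemma 5.** *If $b^2\le n-3$, $j=1$ and $\nu>1+(n-2)/r^2$, then $\det M\le\kappa_n(b)^2$.*

**Proof.** Here $n\ge5$. Let $\theta$ be the maximizer in $K(n-1,r)$, and put $s=r\theta$ and $J=s(1+s)/\theta^2$. The equation $r(1-\theta^2)=(n-2)\theta(1+r\theta)$ gives $r/\theta\ge n-2$ and $(n-2)\theta\le1-\theta$. Thus

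$$J\ge n-2,\qquad \theta\le\frac1{n-1},\qquad \zeta>\frac{n-1-b^2}{b^2-1}\ge\frac2{n-4}, \tag{3.2}$$

where the last inequalities come from the hypotheses.

Write $Z=b^2\zeta\,ee^\top$ with $|e|=1$, and put $v=bW^{-1}e$ and $\omega=b^{-1}W^\top e$. Then

$$Z_0=\zeta vv^\top,\qquad M\omega=v,\qquad \langle v,\omega\rangle=1,\qquad |\omega|\le1\le|v|,\qquad \nu\langle\Sigma_0\omega,\omega\rangle=1+\zeta .$$

The function $b^{-1}\langle e,z\rangle$ has the form $u(w)=\langle\omega,w\rangle-\sigma$, and $|u|\le1/b$ on $S$.

*A quadratic inequality on $S$.* Put

$$d=\min\{1/b,\ |\omega_1-\sigma|\},\qquad \varepsilon=\frac{J}{J-1}\theta^2d^2 .$$

On $S$ we have $|w-e_1|^2\le2(1-\tau)$, where $e_1=(1,0,\dots,0)$. Hence $|u|\le d+\sqrt{2(1-\tau)}$, and so $u^2\le\frac J{J-1}d^2+2J(1-\tau)$. Combine this bound, with weight $\tau^2$, and the bound $u^2\le b^{-2}$, with weight $1-\tau^2$. Since $\theta^2b^{-2}=\theta^2-s^2$, we obtain

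$$\theta^2u^2\le(\theta^2-s^2)(1-\tau^2)+\varepsilon\tau^2+2s(1+s)\tau(1-\tau).$$

Together with (2.3), this shows that on $S$

$$q(w):=((1+s)\tau-s)^2-\varepsilon\tau^2+(1-\theta^2)|w'|^2+\theta^2u^2\le1 .$$

Let $\alpha=(1+s)^2-\varepsilon$. From $\varepsilon\le\frac J{J-1}\theta^2-s^2$ we get

$$\alpha-(1-\theta^2)\ge(2J-1)\theta^2. \tag{3.3}$$

Put $D=\operatorname{diag}(\alpha,1-\theta^2,\dots,1-\theta^2)$, $c=s(1+s)/\alpha\in(0,1)$ and $\Delta=|c\omega_1-\sigma|$. For every $w\in\mathbf R^n$,

$$q(w)=\langle D(w-ce_1),w-ce_1\rangle+\theta^2u^2-\frac{\varepsilon s^2}\alpha\ \ge\ \theta^2(1-\theta^2)\Delta^2-\frac{\varepsilon s^2}\alpha .$$

To see the inequality, bound the first term below by $(1-\theta^2)\xi^2$, where $\xi=\langle\omega,w-ce_1\rangle$, and minimize over $\xi$.

The average of $q$ equals its value at the mean plus $\operatorname{tr}(D\Sigma_0)+\theta^2\langle\Sigma_0\omega,\omega\rangle$. Therefore

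$$\nu\operatorname{tr}(D\Sigma_0)\le\nu-\theta^2(1+\zeta)+\frac{\nu\varepsilon s^2}\alpha-\nu\theta^2(1-\theta^2)\Delta^2. \tag{3.4}$$

*The determinant.* Since $v=M\omega$ and $\langle M\omega,\omega\rangle=1$, the matrix $M-vv^\top$ is positive semidefinite of rank $n-1$. Write it as a sum of $n-1$ matrices $yy^\top$, and put $X=\langle Dv,v\rangle$. Hadamard's inequality and $\ln t\le t-1$ give

$$\ln\det(DM)\le\ln X+\operatorname{tr}(DM)-X-(n-1)=\ln X+\nu\operatorname{tr}(D\Sigma_0)-(1+\zeta)X-(n-1).$$

Let $Y=X-(1-\theta^2)$. We insert (3.4) and use

$$\ln X\le\ln(1-\theta^2)+\frac Y{1-\theta^2},\qquad \ln\alpha\ge2\ln(1+s)-\frac\varepsilon\alpha .$$

The result is

$$\ln\det M\le2\ln\kappa_n(b)+\varepsilon\,\frac{1+\nu s^2}\alpha-\theta^2\Gamma, \tag{3.5}$$

where

$$\Gamma=\nu(1-\theta^2)\Delta^2+\frac{\zeta'Y}{\theta^2},\qquad \zeta'=\zeta-\frac{\theta^2}{1-\theta^2}.$$

By (3.1)–(3.3) and $n\ge5$, we have $1+\nu s^2\le1+(n-1)\theta^2\le\alpha$. It remains to prove $\varepsilon\le\theta^2\Gamma$, that is, $d^2\le(1-1/J)\Gamma$.

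*The final estimate.* By (3.2),

$$\frac{\theta^2}{1-\theta^2}\le\frac1{n(n-2)},\qquad \nu(1-\theta^2)\ge n-1,\qquad \zeta'\ge\frac2{n-3}.$$

Since $|v-\omega|^2\le|v|^2-1$, the inequality (3.3) gives

$$Y\ge(2J-1)\theta^2v_1^2+(1-\theta^2)|v-\omega|^2 .$$

Also $d\le\Delta+|\omega_1|\le\Delta+|v_1|+|v-\omega|$. The Cauchy–Schwarz inequality now yields

$$d^2\le\Big[\frac1{n-1}+\frac{n-3}2\Big(\frac1{2n-5}+\frac1{n(n-2)}\Big)\Big]\Gamma\le\Big[\frac14+\frac14+\frac1{10}\Big]\Gamma .$$

As $1-1/J\ge2/3$, the lemma follows. □

**Proof of the upper bounds in Theorem 2 (b).** Let $b^2\ge n$. If $j\ge1$, then (3.1) gives $n<\nu\le(n-1)/r^2\le n$, which is impossible. So $\nu=n$, and Lemma 4 with $s=1/n$ gives $\det M\le h_n^2$.

Let $b^2\le n-3$. If $\nu-1\le(n-2)/r^2$, then Lemma 4 and (2.7), with $s$ as in (1.1), give $\det M\le\kappa_n(b)^2$. This covers $j=0$, where $\nu=n$. By (3.1) it also covers $j\ge2$. The remaining case is Lemma 5. □

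## 4. The lower bound

**Theorem 3.** *Let $b>1$ and let any $b$-stable method be given.*

*(i) If $n\ge3$ and $0<h<\max\{h_n,\kappa_n(b)\}$, there is a sequence $g_0,g_1,\dots$ for which $\operatorname{vol}E_N\ge Ch^N$ for all $N$.*

*(ii) If $n\ge4$, there is a sequence such that, for every $N$, the inequalities $\langle g_k,z-x_k\rangle<0$, $k<N$, have a common solution in the interior of $G$, while $E_N$ contains a ball of radius*

$$C\exp\Big(-\frac{r^2N}{2(n-2)(n-3)}\Big).$$

*The constants $C>0$ depend only on $n$, $b$ and, in (i), on $h$.*

Part (i) is Theorem 2 (a). In part (ii) the first $N$ vectors are valid answers of a separation oracle for a small ball in $G$. Even for such problems, then, reaching a shortest semiaxis $\varepsilon$ may take $2(n-2)(n-3)r^{-2}\ln(1/\varepsilon)-O(1)$ steps as $\varepsilon\to0$. The algorithm of Theorem 1 needs at most $\lceil2n(n+1)r^{-2}\ln(1/\varepsilon)\rceil$ steps.

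The vectors are chosen by a resisting oracle in the sense of [5]. It maintains inside $E_k$ a thin ellipsoid lying along a diameter of $G$, and it never cuts across that ellipsoid's axis. Covering half of it efficiently would require lengthening the axis, which Condition B restricts. Most of the work lies in making this quantitative for arbitrary methods.

Write $z=(t,y)$ with $y\in\mathbf R^m$ and $m=n-1$, and let $\|y\|_P^2=\langle Py,y\rangle$. Fix $0<\ell<\ell'<1$. Call an ellipsoid *long* if it meets both hyperplanes $t=\pm\ell'$ and its projection on the $t$-axis has length at most $2b$. Completing the square, we can write a long ellipsoid uniquely as

$$S=\{(t,y)\mid\ \|y-a(t)\|_P^2\le\varphi(t)\}.$$

Here $P>0$, the *axis* $a$ is an affine map, and $\varphi$ is a concave quadratic polynomial with $\varphi(0)=1$ and $\varphi(\pm\ell')\ge0$. By concavity,

$$1-|t|/\ell'\le\varphi(t)\le2\qquad(|t|\le\ell'). \tag{4.1}$$

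The roots of $\varphi$ are at most $2b$ apart and $\max\varphi\ge1$, so its leading coefficient is at most $-b^{-2}$. With $\rho_\pm=\sqrt{\varphi(\pm\ell)}$, this gives

$$\rho_+^2+\rho_-^2\le2r_\ell^2,\qquad r_\ell:=\sqrt{1-\ell^2/b^2}. \tag{4.2}$$

This is the only consequence of Condition B that we use. Put

$$\gamma=\sqrt{\rho_+\rho_-},\qquad \gamma_0=\sqrt{1-\ell/\ell'} .$$

Then $\gamma_0\le\gamma\le1$. For $\|v\|_P=1$ let

$$T(S,v)=\{(t,y)\in S\mid\ |t|\le\ell',\ \langle Pv,y-a(t)\rangle\ge0\}.$$

Primed letters will denote the data of a second long ellipsoid $S'$.

**Lemma 6.** *Suppose that $S'$ contains the sections of $T(S,v)$ at $t=-\ell,0,\ell$. Then there is $\theta\in[0,1]$ such that, with*

$$\alpha=1+r_\ell\theta,\qquad \beta=\min\Big\{1,\ \frac{\gamma'}\gamma\sqrt{1-\theta^2}\Big\},$$

*one has $\|u\|_{P'}\le\alpha\|u\|_P$ for all $u$, and $\|u\|_{P'}\le\beta\|u\|_P$ whenever $\langle Pv,u\rangle=0$.*

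**Proof.** Put $d(t)=a(t)-a'(t)$ and

$$\theta_\pm=\frac{\|d(\pm\ell)\|_{P'}}{\rho'_\pm}\le1,\qquad \theta^2=\frac{\theta_+^2+\theta_-^2}2 .$$

Since $d$ is affine, (4.2) for $S'$ gives

$$\|d(0)\|_{P'}\le\tfrac12(\theta_+\rho_+'+\theta_-\rho_-')\le r_\ell\theta .$$

Let $\|u\|_P=1$. At least one of the points $(0,a(0)\pm u)$ is in $S'$, so $\|u\|_{P'}\le1+r_\ell\theta$.

If $\langle Pv,u\rangle=0$, both points are in $S'$, whence $\|u\|_{P'}\le1$. In the two outer sections, the parallelogram law gives

$$\rho_\pm^2\|u\|_{P'}^2\le\rho_\pm'^2(1-\theta_\pm^2).$$

Multiply these two inequalities and use $(1-\theta_+^2)(1-\theta_-^2)\le(1-\theta^2)^2$. □

A method might try to make the ellipsoid thin in some directions at the expense of others. To prevent this we use a potential that favours the thin directions, and we cut in the thick ones. Let $j\in\{1,2\}$ and suppose $\mu:=m-j+1\ge2$. For $0<p\le1$ put

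$$\Psi(S)=\gamma^{-(1-1/\mu)}\big(\operatorname{tr}P^{p/2}\big)^{1/p}.$$

Note that $\Psi(S)\ge\|P\|^{1/2}$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $P$, with orthonormal eigenvectors $u_1,\dots,u_m$. Call $v$ *admissible* if $\|v\|_P=1$ and $v\in\operatorname{span}(u_1,\dots,u_j)$.

**Lemma 7.** *Let $\Lambda_0>K(\mu,r_\ell)^{1/\mu}$. If $p$ is small enough, depending only on $\mu,b,\ell,\ell',\Lambda_0$, then $\Psi(S')\le\Lambda_0\Psi(S)$ whenever the hypothesis of Lemma 6 holds with an admissible $v$.*

**Proof.** We first show that

$$\operatorname{tr}P'^{\,p/2}\le\alpha^p\lambda_j^{p/2}+\beta^p\sum_{i\ne j}\lambda_i^{p/2}. \tag{4.3}$$

By concavity, $\operatorname{tr}P'^{\,p/2}\le\sum_i\|w_i\|_{P'}^p$ for every orthonormal basis $(w_i)$. For $i>j$ take $w_i=u_i$; Lemma 6 gives $\|w_i\|_{P'}^2\le\beta^2\lambda_i$. If $j=1$, take also $w_1=u_1$, and (4.3) follows.

If $j=2$, let $w_1,w_2$ diagonalize the form $P'$ restricted to $\operatorname{span}(u_1,u_2)$, with eigenvalues $\lambda_1'\le\lambda_2'$. Lemma 6 gives $\lambda_2'\le\alpha^2\lambda_2$. Hadamard's inequality, in a $P$-orthonormal basis of this plane containing $v$, gives $\lambda_1'\lambda_2'\le\alpha^2\beta^2\lambda_1\lambda_2$. Now if $0<x\le y\le Y$ and $xy\le XY$, then $x+y\le X+Y$, because $(Y-x)(Y-y)\ge0$. Apply this to the powers $p/2$ of $\lambda_1',\lambda_2',\beta^2\lambda_1,\alpha^2\lambda_2$ to obtain (4.3).

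Since $\lambda_j^{p/2}\le\mu^{-1}\operatorname{tr}P^{p/2}$ and $\beta\le\alpha$, it follows that

$$\frac{\Psi(S')}{\Psi(S)}\le\Big(\frac\gamma{\gamma'}\Big)^{1-1/\mu}\Big(\frac1\mu\alpha^p+\Big(1-\frac1\mu\Big)\beta^p\Big)^{1/p}.$$

As $p\downarrow0$, the last factor decreases to $(\alpha\beta^{\mu-1})^{1/\mu}$. By Dini's theorem the convergence is uniform on $0\le\alpha,\beta\le2$. It remains to observe that

$$\gamma/\gamma'\le1/\gamma_0,\qquad \alpha\beta^{\mu-1}\le(\gamma'/\gamma)^{\mu-1}K(\mu,r_\ell).\qquad\square$$

The ellipsoid chosen by the method may be much larger than $S$, and its axis may be far from that of $S$. The following lemma replaces it by a smaller one whose axis is nearby.

**Lemma 8.** *Let $\Lambda_1>K(\mu,r_\ell)^{1/\mu}$. There exist $p\in(0,1]$ and $C_1$ with the following property. Let $S$ be long, let $v$ be admissible, and let $E\supseteq T(S,v)$ be an ellipsoid with semiaxes at most $b$. Then $E$ contains a long ellipsoid $S'$ with*

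$$\Psi(S')\le\Lambda_1\Psi(S),\qquad \|a'(t)-a(t)\|_P\le C_1\quad(|t|\le\ell').$$

**Proof.** Choose $\varepsilon\in(0,1)$ so that $\Lambda_0=(1-\varepsilon)\Lambda_1$ still exceeds $K(\mu,r_\ell)^{1/\mu}$, and take $p$ from Lemma 7.

Use coordinates $(t,\eta)$, where $\eta$ is the coordinate vector of $y-a(t)$ in a $P$-orthonormal basis beginning with $v$. By (4.1), the set $T=T(S,v)$ contains the fixed convex body

$$\{\eta_1\ge0,\ |\eta|^2\le1-|t|/\ell'\},$$

and $|\eta|^2\le2$ on $T$. The three points $z_t=(t,\tfrac12\gamma_0e_1)$, $t\in\{-\ell,0,\ell\}$, are interior to this body. Hence the balls of some radius $c_0=c_0(\ell,\ell')>0$ about them lie in $T$.

Write $E=\{F\le0\}$, where $F$ is a strictly convex quadratic function, scaled so that the largest of the three values $F(z_t)$ is $-1$. Put

$$S'=\{F+\tfrac12\varepsilon|\eta|^2\le0\}\subseteq E .$$

This set contains the segment $\eta=0$, $|t|\le\ell'$.

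Contract each of the three sections of $T$ towards the corresponding point $z_t$ by the factor $1-\varepsilon$. By convexity, $F\le-\varepsilon$ on the contracted sections, so they lie in $S'$. In particular $S'$ is a nondegenerate long ellipsoid. The contracted sections are those of $T(\tilde S,(1-\varepsilon)v)$, where $\tilde S$ has the data

$$\tilde P=(1-\varepsilon)^{-2}P,\qquad \tilde a=a+\tfrac12\varepsilon\gamma_0v,\qquad \tilde\varphi=\varphi .$$

Lemma 7 gives $\Psi(S')\le\Lambda_0\Psi(\tilde S)=\Lambda_1\Psi(S)$.

Let $z_*$ be one of the three points with $F(z_*)=-1$. Given $z$, put $\delta=|z-z_*|/c_0$, the distance being measured in the coordinates $(t,\eta)$. Then $z_*$ is a convex combination of $z$, with weight $1/(1+\delta)$, and a point of $T$. Therefore $F(z)\ge-(1+\delta)$. For $z\in S'$ with $|t|\le\ell'$, it follows that

$$\tfrac12\varepsilon|\eta|^2\le1+\frac{3+|\eta|}{c_0}.$$

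So $|\eta|\le C_1$ for a constant $C_1$ depending only on $\varepsilon$ and $c_0$. This applies in particular to the points $(t,a'(t))$. □

**Proof of Theorem 3.** Let $\Lambda>K(\mu,r)^{1/\mu}>1$. Choose $\ell$ so close to $1$, and then $\Lambda_1$, that

$$K(\mu,r_\ell)^{1/\mu}<\Lambda_1<\Lambda .$$

Fix $\ell'\in(\ell,1)$ and take $p$ and $C_1$ from Lemma 8. Then choose $\xi>0$ and $\sigma>0$, in this order, so small that

$$\Big(\frac{\Lambda_1}\Lambda\Big)^p+m\Big(\frac\xi{\gamma_0}\Big)^p\le1,\qquad (C_1+2)\,\frac\sigma\xi\,\frac\Lambda{\Lambda-1}\le\sqrt{1-\ell'^2}. \tag{4.4}$$

Put $\sigma_k=\sigma\Lambda^{-k}$. We construct the vectors $g_k$ together with long ellipsoids $S_k\subseteq E_k$ whose data satisfy

$$\Psi(S_k)\le\frac1{\sigma_k},\qquad P_k\ge\Big(\frac\xi{\sigma_k}\Big)^2I,\qquad |a_k(t)|\le\frac{C_1}\xi\sum_{i<k}\sigma_i\quad(|t|\le\ell'). \tag{4.5}$$

For $k=0$ take $a_0=0$, $P_0=(\xi/\sigma)^2I$ and $\varphi_0=1-t^2$. By (4.4), this ellipsoid lies in $G$ and satisfies (4.5).

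Suppose that $S_k$ has been constructed. By (4.1), (4.4) and (4.5), its part with $|t|\le\ell'$ lies in $G$. For admissible $v$ consider the affine function

$$\psi_v(t,y)=\langle P_kv,\,y-a_k(t)\rangle .$$

We choose $v$ as follows.

- If $j=1$, there are two admissible vectors, opposite to each other. Take one with $\psi_v(x_k)\le0$.
- If $j=2$, there is an admissible $v$ with $\psi_v(x_k)=0$. Choose its sign so that $\{\psi_v>0\}$ meets the interior of $G\cap H_0\cap\dots\cap H_{k-1}$. That interior is nonempty by induction.

In both cases put $g_k=-\nabla\psi_v$. Then $H_k\supseteq\{\psi_v\ge0\}$, so by (2.1) the ellipsoid $E_{k+1}$ contains $T(S_k,v)$.

Lemma 8 provides $S'\subseteq E_{k+1}$. Let $S_{k+1}\subseteq S'$ have the data

$$a_{k+1}=a',\qquad \varphi_{k+1}=\varphi',\qquad P_{k+1}=P'+(\xi/\sigma_{k+1})^2I .$$

The last two conditions in (4.5) hold for $k+1$. By the subadditivity of $x\mapsto x^{p/2}$ and (4.4),

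$$\Psi(S_{k+1})^p\le\Big(\frac{\Lambda_1}{\sigma_k}\Big)^p+m\Big(\frac{\xi}{\gamma_0\sigma_{k+1}}\Big)^p\le\sigma_{k+1}^{-p}.$$

This completes the induction.

Since $\|P_N\|^{1/2}\le1/\sigma_N$, the ellipsoid $E_N$ contains the $m$-dimensional ball of radius $\sigma_N$ about $(0,a_N(0))$ in the hyperplane $t=0$. It also contains the points $(\pm\ell',a_N(\pm\ell'))$, which lie in $G$. The convex hull of these sets has volume at least $C\Lambda^{-mN}$ and contains an $n$-dimensional ball of radius $C\Lambda^{-N}$.

For $j=1$ we have $\mu=m$, and $\Lambda^{-m}$ can be any number in $(0,\kappa_n(b))$. This proves (i) for $h<\kappa_n(b)$. For $j=2$ we have $\mu=n-2$, and (2.6) permits the choice $\ln\Lambda=r^2/(2(n-2)(n-3))$. This proves (ii).

It remains to prove (i) for $h<h_n$. Repeat the argument with the coordinate $t$ deleted. Now $m=\mu=n$, $j=1$ and $\gamma=\gamma_0=1$. The long ellipsoids are replaced by arbitrary ellipsoids $\{\|y-a\|_P\le1\}$, and the three sections by the half-ellipsoid itself. Lemma 6 holds with

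$$\theta=\|a-a'\|_{P'},\qquad \alpha=1+\theta,\qquad \beta=\sqrt{1-\theta^2}.$$

Lemmas 7 and 8 and the induction then go through with $1$ in place of $r_\ell$, and with $1$ as the right side of the second inequality in (4.4). For every $\Lambda>K(n,1)^{1/n}=h_n^{-1/n}$, we find that $E_N$ contains a ball of radius $\sigma\Lambda^{-N}$. □

**Remark.** The proof never uses that $x_k$ is the centre of $E_k$. Theorem 3 therefore remains true if the method may prescribe any point through which the next cut is to pass.

## 5. Convex functions with a line of minimum points

The vectors constructed in Section 4 need not be subgradients of one convex function. For methods that do not depend on the choice of coordinates, however, the same obstruction appears on every function whose minimum points form a line meeting the interior of $G$.

Call a method *invariant* if, for every orthogonal matrix $U$, replacing $g_0,\dots,g_k$ by $Ug_0,\dots,Ug_k$ replaces $E_{k+1}$ by $UE_{k+1}$. The method of Theorem 1 is invariant.

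**Theorem 4.** *Let $n\ge3$, and let $f:\mathbf R^n\to\mathbf R$ be convex. Suppose that its set $X^*$ of minimum points is a line at distance $d<1$ from the origin. Run an invariant $b$-stable method with $0\ne g_k\in\partial f(x_k)$ for all $k$. Then either $\max_{z\in E_N}\operatorname{dist}(z,X^*)$ does not tend to zero, or*

$$\liminf_{N\to\infty}(\operatorname{vol}E_N)^{1/N}\ge\kappa_n\Big(\frac b{\sqrt{1-d^2}}\Big).$$

**Proof.** Choose the $t$-axis parallel to $X^*$. A convex function that is constant on a line is constant on all parallel lines, so every $g_k$ is orthogonal to this axis. By invariance, every $E_k$ is symmetric under $t\mapsto-t$.

Fix $0<\ell<\ell'<\sqrt{1-d^2}$. Each $E_k$ contains $X^*\cap G$ and is therefore long. By symmetry its axis is a constant map, and $H_k=\{\langle P_kv,y-a_k\rangle\ge0\}$ for some $v$ with $\|v\|_{P_k}=1$.

Suppose that the distances in the theorem tend to zero. Then $T(E_k,v)\subseteq G$ for large $k$, so $T(E_k,v)\subseteq E_{k+1}$. Lemma 6 and Hadamard's inequality give

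$$\det P_{k+1}\le\alpha^2\beta^{2(m-1)}\det P_k\le K(m,r_\ell)^2\Big(\frac{\gamma_{k+1}}{\gamma_k}\Big)^{2(m-1)}\det P_k .$$

The quotients of the $\gamma_k$ telescope, and the $\gamma_k$ are bounded above and away from zero. Also $\operatorname{vol}E_N\ge C(\det P_N)^{-1/2}$. Hence the lower limit is at least $1/K(m,r_\ell)$. Now let $\ell\to\sqrt{1-d^2}$. □

**Remark.** The lower bounds concern the ellipsoids, not the values $f(x_k)-f^*$. This is forced by the generality of the class of methods. For $b\ge2$, a method may take balls of radius $2$ about the points of $G$ chosen by any other minimization algorithm.

Three questions are not settled here. The first is the exact value of $h_n(b)$ for $n-3<b^2<n$, where we have Theorem 2 (a) and (c). The second is whether the constant $\kappa_n(b)$ can be forced on methods that are not invariant by the subgradients of a single convex function. The third is how much deep cuts can reduce the cost of Condition B.

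## REFERENCES

[1] *Bland R. G., Goldfarb D.* and *Todd M. J.:* The ellipsoid method: a survey. *Operations Research* **29** (1981), 1039–1091.

[2] *John F.:* Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday. Interscience, New York, 1948, 187–204.

[3] *Kahan W.:* Circumscribing an ellipsoid about the intersection of two ellipsoids. *Canad. Math. Bull.* **11** (1968), 437–441.

[4] *Lee J. C. H.* and *Valiant P.:* Optimizing star-convex functions. arXiv:1511.04466.

[5] *Nemirovsky A. S.* and *Yudin D. B.:* Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[6] *Rodomanov A.* and *Nesterov Yu.:* Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340.

[7] *Schweppe F. C.:* Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Trans. Automat. Control* **13** (1968), 22–28.

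[8] *Shor N. Z.:* Cut-off method with space extension in convex programming problems. *Cybernetics* **13** (1977), 94–96.

[9] *Sonnevend Gy.:* Stabilization and acceleration of the ellipsoid method for the minimization of convex nonsmooth functions. Eötvös L. University, Budapest (received 1984, revised 1986).

[10] *Todd M. J.:* On minimum volume ellipsoids containing part of a given ellipsoid. *Math. of Operations Research* **7** (1982), 253–261.
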